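# How many rounds of surrogate minimization do generalized performance metrics need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of linear-fractional classification metrics, such as the $F$-measure and the Jaccard coefficient, with a learner that minimizes surrogate losses up to regret $\varepsilon$. Kotłowski and Dembczyński showed that one training, followed by threshold tuning, gives regret $O(\sqrt\varepsilon)$ in the target metric. We determine how far this can be improved by changing the loss, changing the post-processing, or training again. Whenever the optimal threshold is not known in advance, the best regret attainable with $k$ adaptive trainings is $\Theta(\varepsilon^{1-2^{-k}})$, with constants independent of $k$. A linear regret bound therefore takes $\log_2\log_2(1/\varepsilon)\pm O(1)$ trainings. The lower bound covers randomized procedures that use non-convex, vector-valued and instance-dependent losses and a validation sample of any size. The upper bound uses convex losses of one real variable. We also find the optimal dependence on the number of parallel trainings, on the accuracy of each round and, for the $F$-measure, on the class prior. Finally, we carry the bounds over to macro- and micro-averaged metrics.

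## 1 Introduction

A linear-fractional metric is maximized by thresholding the conditional probability of the positive class. For accuracy, the threshold is known beforehand. For the $F$-measure, it is half of the optimal value of the metric, so it depends on the solution of the learning problem itself. A surrogate loss must then be chosen without knowing which misclassification costs it should serve.

Kotłowski and Dembczyński (2017) analyzed the usual remedy, which is to train once with a strongly proper loss and tune the threshold afterwards. They proved that surrogate regret $\varepsilon$ gives target regret $O(\sqrt\varepsilon)$. Their example of tightness is accuracy with the squared loss. In that example the square root is caused by the loss, and it disappears if the hinge loss is used instead. The example does not tell us whether an unknown threshold is an obstacle in itself, or whether a few more trainings would remove it.

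We answer both questions. Consider procedures that work in $k$ rounds. In each round they submit $q$ losses of their choice, normalized to a common scale, and receive for each loss a function with regret at most $\varepsilon$. We show that the best worst-case regret in the target metric is
$$\Theta\Big(\max\big\{\varepsilon,\ (\varepsilon/q)^{1-2^{-k}}\big\}\Big).$$
With one training, no loss and no post-processing beats the square root. With two, the exponent is $3/4$, and with three it is $7/8$. No fixed number of trainings gives a linear bound, but doubly logarithmically many do. Table 1 compares this with earlier guarantees.

| method | trainings | target regret | trainings for regret $O(\varepsilon)$ |
|---|---|---|---|
| threshold tuning | $1$ | $O(\sqrt\varepsilon)$ | not attained |
| grid of costs | $q$ in parallel | $O(\varepsilon+1/q)$ | $O(1/\varepsilon)$ |
| bisection on costs | $k$ in sequence | $O(\varepsilon+2^{-k})$ | $O(\log(1/\varepsilon))$ |
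| optimum (this paper) | $k$ in sequence | $\Theta(\varepsilon^{1-2^{-k}})$ | $\log_2\log_2(1/\varepsilon)\pm O(1)$ |

*Table 1: Regret in the target metric when every training has surrogate regret at most $\varepsilon$.*

The main contribution is the lower bound. It uses a distribution that the learner discloses in stages. At each stage there is a large unresolved region whose average conditional probability equals the threshold that is optimal given the disclosures so far. Resolving part of the region raises the optimal value of the metric, and so moves the threshold to a position that the procedure could not foresee.

Our results concern the transfer of regret. They are not sample complexity bounds, since a particular learner may reach a smaller $\varepsilon$ on some losses than on others (Mahdavi et al., 2014).

### 1.1 Related work

Koyejo et al. (2014) characterized the optimal classifiers for linear-fractional metrics. Rates for plug-in rules were obtained by Yan et al. (2018), Chzhen (2019) and Della Vecchia (2026). These rates are expressed through the error of a probability estimate. Without a margin assumption, converting that error to surrogate regret by strong properness again gives a square root.

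A second line of work solves several cost-sensitive problems. Puthiya Parambath et al. (2014) choose the costs on a grid, and Narasimhan et al. (2015) choose them by bisection. Mao et al. (2025) combine binary search with guarantees for restricted hypothesis sets, whereas we measure regret against all classifiers. Bao and Sugiyama (2020) use a surrogate that is itself a ratio of expectations. It is not the expectation of a loss on single examples, so our lower bound does not apply to it.

Square-root lower bounds are known for a single fixed loss. Frongillo and Waggoner (2021) prove one for smooth, locally strongly convex surrogates, and Bao and Takatsu (2024) prove one for probability estimation with a broad class of strictly proper losses. Frongillo and Waggoner also show that consistent polyhedral surrogates have linear bounds when the discrete target loss is known. We know of no earlier lower bound of this kind for adaptively chosen sequences of arbitrary losses.

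Our upper bounds use the representation of a proper loss as a mixture of cost-sensitive losses (Schervish, 1989; Reid and Williamson, 2011), which also underlies the probing reduction of Langford and Zadrozny (2005). Buja et al. (2005) proposed concentrating the mixture near a given cost. Schedules of doubly logarithmic length are familiar from posted pricing (Kleinberg and Leighton, 2003) and batched bandits (Perchet et al., 2016).

### 1.2 Outline

Section 2 defines the metrics and the procedures. Section 3 states the results and proves the upper bounds, and Section 4 proves the lower bound. Section 5 treats multilabel classification, and Section 6 concludes.

## 2 Problem setting

### 2.1 Binary classification

Examples $(x,y)$ lie in $X\times\{-1,1\}$, where $X$ is an infinite standard Borel space. We write $\eta(x)=\Pr(y=1\mid x)$ and assume that the prior $P=\Pr(y=1)\in(0,1)$ is known. A classifier $h$ has error probabilities $\mathrm{FP}(h)=\Pr(h(x)=1,y=-1)$ and $\mathrm{FN}(h)=\Pr(h(x)=-1,y=1)$. Its performance $\Psi(h)$ is given by
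$$\Psi(\mathrm{FP},\mathrm{FN})=\frac{a_0+a_1\mathrm{FP}+a_2\mathrm{FN}}{b_0+b_1\mathrm{FP}+b_2\mathrm{FN}},$$
with known coefficients that may depend on $P$.

On the rectangle $[0,1-P]\times[0,P]$, we assume that $\Psi$ is non-increasing in both arguments and that its denominator $B$ satisfies $0<\gamma\le B\le B_{\max}$. We also assume that its range $V$ is contained in $[0,1]$. The largest value is $\bar v=\Psi(0,0)=a_0/b_0$. We put $\Psi^*=\sup_h\Psi(h)$ and $\mathrm{Reg}_\Psi(h)=\Psi^*-\Psi(h)$. The classifier $h_{f,\theta}$ predicts $1$ exactly when $f(x)>\theta$.

Each level $v\in V$ determines two costs and a threshold:
$$c_1(v)=vb_1-a_1,\qquad c_2(v)=vb_2-a_2,\qquad c=c_1+c_2,\qquad \alpha=c_1/c .$$
The partial derivatives of $\Psi$ are $-c_1(\Psi)/B$ and $-c_2(\Psi)/B$, so both costs are nonnegative on $V$. Let $D$ be the largest value of either cost on $V$, and let $K=D/\gamma$. Then $\Psi$ is $K$-Lipschitz in the $\ell_1$ norm on the rectangle.

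We say that $\Psi$ has a **moving threshold** if
$$c_1(\bar v)>0,\qquad c_2(\bar v)>0,\qquad a_1b_2\ne a_2b_1 .$$
Table 2 gives examples. All other metrics are easy. If one of the first two conditions fails, a constant classifier is always optimal. If only the third fails, the ratio of the costs does not depend on $v$, and one cost-sensitive training with regret $\varepsilon$ gives $\Psi$-regret at most $2K\varepsilon$, by (2) below. Accuracy and the AM measure are of this kind.

| metric | $c_1(v)$ | $c_2(v)$ | $\alpha(v)$ | $K$ |
|---|---|---|---|---|
| $F_\beta$-measure | $v$ | $1+\beta^2-v$ | $v/(1+\beta^2)$ | $(1+\beta^2)/(\beta^2P)$ |
| Jaccard coefficient | $v$ | $1$ | $v/(1+v)$ | $1/P$ |

*Table 2: Metrics with a moving threshold.*

For a moving threshold, $c>0$ on $V$ and $\alpha'=(a_1b_2-a_2b_1)/c^2$. After exchanging the two labels if necessary, we assume that $\alpha'>0$.

As in fractional programming (Dinkelbach, 1967), define
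$$S_v(h)=B(h)\big(\Psi(h)-v\big)=a_0-vb_0-c_1(v)\mathrm{FP}(h)-c_2(v)\mathrm{FN}(h).$$
Pointwise maximization shows that $S_v$ is maximized by $h_{\eta,\alpha(v)}$, with value
$$\Gamma(v)=a_0-vb_0-c_2(v)P+c(v)\,\mathbb E\big(\eta(x)-\alpha(v)\big)_+ . \tag{1}$$
Since $\gamma\le B\le B_{\max}$, we have $\Gamma(v)=0$ if and only if $v=\Psi^*$. The difference $\Gamma(v)-S_v(h)$ is the cost-sensitive regret of $h$ at level $v$. Taking $v=\Psi^*$ recovers Proposition 4 of Kotłowski and Dembczyński:
$$\mathrm{Reg}_\Psi(h)\le\big(\Gamma(\Psi^*)-S_{\Psi^*}(h)\big)/\gamma . \tag{2}$$

### 2.2 Surrogate losses and procedures

A **loss** is a nonnegative function $\ell(x,y,f)$. The prediction $f$ ranges over a separable metric space, such as $\mathbb R^d$ or any countable discrete set, and $\ell$ is continuous in $f$. Its conditional risk and conditional Bayes risk are
$$\mathrm{risk}_\ell(x,\theta,f)=\theta\,\ell(x,1,f)+(1-\theta)\,\ell(x,-1,f),\qquad H(x,\theta)=\inf_f\mathrm{risk}_\ell(x,\theta,f).$$
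The regret of a function $f$ on $X$ is
$$\mathrm{Reg}_\ell(f)=\mathbb E_x\big[\mathrm{risk}_\ell(x,\eta(x),f(x))-H(x,\eta(x))\big].$$

Multiplying a loss by a constant multiplies its regret, so a scale has to be fixed. We require only that $H\le1$. The loss itself may be unbounded, and the logistic, exponential, squared and hinge losses all qualify.

All maps are assumed measurable. Whenever we need a nearly optimal prediction, we take the first suitable element of a fixed dense sequence.

A **schedule** consists of numbers of trainings $\mathbf q=(q_1,\dots,q_k)$, with $q_j\ge1$, and positive accuracies $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_k)$. A **procedure** acts as follows.

1. It fixes a number $n$, as large as it likes, and receives an i.i.d. validation sample of size $n$.
2. In round $j=1,\dots,k$, it submits up to $q_j$ losses and receives a function for each.
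3. It outputs any classifier $\widehat h$.

The losses and the output may depend on the sample, on internal randomness, and on the whole of every function received in earlier rounds.

A **learner** for a given distribution answers each call with a function determined by the loss and the position of the call in the schedule. Its answers in round $j$ must have regret at most $\varepsilon_j$. We study the minimax regret
$$R_\Psi(\mathbf q,\boldsymbol\varepsilon)=\inf_{\text{procedures}}\ \sup_{\text{distributions with prior }P}\ \sup_{\text{learners}}\ \mathbb E\,\mathrm{Reg}_\Psi(\widehat h).$$
Threshold tuning, grid search and bisection are all procedures in this sense.

## 3 Main result

Given a schedule, define $\delta_j=\delta_j(\mathbf q,\boldsymbol\varepsilon)$ by
$$\delta_0=1,\qquad \delta_j=\min\Big\{\delta_{j-1},\ \max\Big\{\varepsilon_j,\sqrt{\varepsilon_j\delta_{j-1}/q_j}\Big\}\Big\}. \tag{3}$$
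The right-hand side is monotone and homogeneous of degree one in $(\delta_{j-1},\varepsilon_j)$. By induction, for every $\lambda\ge1$,
$$\delta_k(\mathbf q,\boldsymbol\varepsilon)\le\delta_k(\mathbf q,\lambda\boldsymbol\varepsilon)\le\lambda\,\delta_k(\mathbf q,\boldsymbol\varepsilon). \tag{4}$$

**Lemma 1.** *Let $\Psi$ have a moving threshold. There is a constant $C_\Psi$, depending only on $\Psi$ and $P$, with the following property. For every schedule and every procedure, there are a finitely supported distribution with prior $P$ and a learner such that*
$$\mathbb E\,\mathrm{Reg}_\Psi(\widehat h)\ge\delta_k(\mathbf q,\boldsymbol\varepsilon)/C_\Psi .$$

Section 4 contains the proof. To match this bound, we use losses that spend their whole scale on the levels that are still plausible. For an interval $I=[r,r']\subseteq V$ of positive length and a prediction $f\in I$, let
$$\ell_I(-1,f)=\frac1{D|I|}\int_r^f c_1(v)\,dv,\qquad \ell_I(1,f)=\frac1{D|I|}\int_f^{r'}c_2(v)\,dv .$$
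This loss takes values in $[0,1]$ and does not depend on $x$. It is convex in the variable $\int_r^f c(v)\,dv$, because its two derivatives in that variable are positive multiples of $\alpha(f)$ and $\alpha(f)-1$. For the $F$-measure, it is a convex, $1$-Lipschitz quadratic function of $(f-r)/|I|\in[0,1]$.

Up to the factor $1/D$, the loss $\ell_I$ is the average over $v\in I$ of the cost-sensitive loss of $h_{f,v}$ at level $v$. Since $\alpha$ is increasing, a single function minimizes these cost-sensitive risks for all interior $v$ at once: clip $\eta$ to $\alpha(I)$ and apply $\alpha^{-1}$. Hence
$$\mathrm{Reg}_{\ell_I}(f)=\frac1{D|I|}\int_I\big(\Gamma(v)-S_v(h_{f,v})\big)\,dv. \tag{5}$$

**Lemma 2.** *Let $h$ be a classifier, and let $I\subseteq V$ be an interval of positive length containing $[\Psi(h),\Psi^*]$. Split $I$ into equal intervals $I_1,\dots,I_q$, and suppose that $\mathrm{Reg}_{\ell_{I_i}}(f_i)\le\varepsilon$ for all $i$. Let $\Psi^\circ$ be the supremum of $\Psi$ over $h$ and all the classifiers $h_{f_i,v}$. Then*
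$$\Psi^*-\Psi^\circ\le\max\Big\{4K\varepsilon,\ \sqrt{8K\varepsilon|I|/q}\Big\}.$$

*Proof.* Put $e=\Psi^*-\Psi^\circ$. For $v\in I_i\cap[\Psi^\circ,\Psi^*]$, we have $S_v(h_{f_i,v})\le0$ and $\Gamma(v)\ge\gamma(\Psi^*-v)$. The integrand in (5) is nonnegative, so
$$\int_{I_i\cap[\Psi^\circ,\Psi^*]}(\Psi^*-v)\,dv\le K\varepsilon|I|/q .$$
At most $eq/|I|+2$ of these integrals are nonzero, and they sum to $e^2/2$. Thus $e^2/2\le K\varepsilon e+2K\varepsilon|I|/q$. If $e>4K\varepsilon$, the first term on the right is below $e^2/4$, which gives $e^2\le8K\varepsilon|I|/q$. ∎

Iterating Lemma 2 gives our main theorem.

**Theorem 3.** *If $\Psi$ has a moving threshold, then for every schedule*
$$\frac{\delta_k(\mathbf q,\boldsymbol\varepsilon)}{C_\Psi}\le R_\Psi(\mathbf q,\boldsymbol\varepsilon)\le10\,\delta_k(\mathbf q,K\boldsymbol\varepsilon)\le10\max\{1,K\}\,\delta_k(\mathbf q,\boldsymbol\varepsilon).$$

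*Proof.* The first inequality is Lemma 1, and the last follows from (4). For the middle one, write $d_j=\delta_j(\mathbf q,K\boldsymbol\varepsilon)$. We maintain a classifier $h_j$ and a number $l_j$ such that
$$l_j\le\Psi(h_j)\le\Psi^*\le l_j+10d_j .$$
Start with any $h_0$ and with $l_0=0$. If $d_j=d_{j-1}$, skip round $j$. Otherwise $d_j=\max\{K\varepsilon_j,\sqrt{K\varepsilon_jd_{j-1}/q_j}\}$, and we proceed as follows.

1. Choose an interval $I\subseteq V$ with $0<|I|\le10d_{j-1}$ that contains $V\cap[l_{j-1},l_{j-1}+10d_{j-1}]$. Submit the $q_j$ losses of Lemma 2.
2. On a fresh part of the validation sample, compute estimates $\widehat\Psi$ for $h_{j-1}$ and all $h_{f_i,v}$. Let $h_j$ maximize $\widehat\Psi$, and put $l_j=\widehat\Psi(h_j)-d_k/2$.

Suppose that all the estimates have error at most $d_k/2$. Then $\Psi^\circ-d_k\le l_j\le\Psi(h_j)$. By Lemma 2, $\Psi^*-l_j\le\sqrt{80}\,d_j+d_k\le10d_j$, as required.

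For the estimates, we use the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). It states that an empirical distribution function based on $n'$ points has uniform error above $t$ with probability at most $2e^{-2n't^2}$. As a function of $v$, $\mathrm{FP}(h_{f_i,v})$ is the tail function of the variable equal to $f_i(x)$ when $y=-1$ and to $-1$ otherwise. The same reasoning applies to $\mathrm{FN}$.

We clip the empirical error probabilities to the rectangle, substitute them into $\Psi$, and take $t=d_k/(4K)$. With $O\big(K^2d_k^{-2}\log(k(q_j+1)/\rho)\big)$ fresh points in round $j$, all estimates in all rounds are accurate with probability at least $1-\rho$. The expected regret is then at most $10d_k+\rho$, and $\rho>0$ is arbitrary. ∎

**Corollary 4.** *Let $\Psi$ have a moving threshold, and let $q_j=q$ and $\varepsilon_j=\varepsilon\le1$ for all $j$. Then*
$$R_\Psi=\Theta\Big(\max\big\{\varepsilon,(\varepsilon/q)^{1-2^{-k}}\big\}\Big),$$
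*with constants independent of $k$, $q$ and $\varepsilon$.*

*Proof.* Induction in (3) gives $\delta_j=\max\{\varepsilon,(\varepsilon/q)^{1-2^{-j}}\}$. ∎

Take $q=1$ and $\varepsilon\le1/4$. A guarantee of the form $C\varepsilon$ requires $\varepsilon^{-2^{-k}}\le CC_\Psi$, that is,
$$k\ge\log_2\log_2(1/\varepsilon)-\log_2\log_2(CC_\Psi).$$
Conversely, $k=\lceil\log_2\log_2(1/\varepsilon)\rceil$ gives $\delta_k\le2\varepsilon$. If only $k$ rounds are available, a linear bound takes $\Theta(\varepsilon^{-1/(2^k-1)})$ trainings per round. In particular, grid search uses the optimal order $1/\varepsilon$ of trainings for a single round, while a second round reduces this to $\varepsilon^{-1/3}$.

For the two most common metrics, the dependence on class imbalance is also optimal.

**Theorem 5.** *There is an absolute constant $C$ such that, for the $F_1$-measure and the Jaccard coefficient, every $P\le1/2$ and every schedule,*
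$$\delta_k(\mathbf q,\boldsymbol\varepsilon/P)/C\le R_\Psi(\mathbf q,\boldsymbol\varepsilon)\le20\,\delta_k(\mathbf q,\boldsymbol\varepsilon/P).$$

*Proof.* The upper bound follows from Theorem 3, (4) and $K\le2/P$.

For the lower bound, fix $x_\infty\in X$. Take any distribution on $(X\setminus\{x_\infty\})\times\{-1,1\}$ with prior $1/2$. Dilute it by giving it weight $2P$ and putting weight $1-2P$ on $(x_\infty,-1)$. The result has prior $P$. Both metrics are unchanged when true positives, false positives and false negatives are scaled together, and predicting $1$ at $x_\infty$ cannot increase them. Dilution therefore preserves $\Psi^*$ and does not decrease the regret of any classifier.

A procedure for prior $P$ can be run on the diluted distribution using a learner for the original one with accuracies $\boldsymbol\varepsilon/(4P)$. The diluted sample is simulated by coin flips. Each answer is extended to $x_\infty$ by a prediction with conditional regret at most $\varepsilon_j/2$, so its regret after dilution is at most $\varepsilon_j$. Lemma 1 at prior $1/2$ now gives a lower bound of $\delta_k(\mathbf q,\boldsymbol\varepsilon/(4P))$ divided by an absolute constant. Apply (4). ∎

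Thus the optimal order for one training is $\sqrt{\varepsilon/P}$ when $\varepsilon\le P$, whereas the bound of Kotłowski and Dembczyński has order $\sqrt\varepsilon/P$.

An attractive feature of threshold tuning is that one trained function serves every metric. This feature can be kept at the price of a logarithmic factor, by centering the loss at each $x$ on the previous prediction.

**Theorem 6.** *Let $\varepsilon\le1$ and $\varepsilon'=12\,\varepsilon\ln(1+1/\varepsilon)$. With $k$ trainings of accuracy $\varepsilon$, no validation sample and no knowledge of the metric, one can obtain $f_k\colon X\to[0,1]$ such that*
$$\mathbb E|f_k(x)-\eta(x)|\le(\varepsilon')^{1-2^{-k}}.$$
*For every $\Psi$ with a moving threshold, the threshold $\theta=\alpha(\Psi^*)$ then satisfies $\mathrm{Reg}_\Psi(h_{f_k,\theta})\le2K(\varepsilon')^{1-2^{-k}}$.*

*Proof.* Put $\Lambda=\ln(1+1/\varepsilon)$ and $f_0\equiv1/2$. In round $j$, use the weight
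$$W(x,t)=\frac1{2\Lambda\,(\varepsilon+|t-f_{j-1}(x)|)}$$
and the loss
$$\ell(x,-1,f)=\int_0^f t\,W(x,t)\,dt,\qquad \ell(x,1,f)=\int_f^1(1-t)\,W(x,t)\,dt .$$
Since $\int_0^1W(x,t)\,dt\le1$, the loss takes values in $[0,1]$. Write $e_j=|f_j-\eta|$. The conditional regret of the answer $f_j$ is
$$\int_\eta^{f_j}(t-\eta)W(x,t)\,dt\ge\frac{e_j^2}{4\Lambda(\varepsilon+e_{j-1}+e_j)} .$$
By the Cauchy–Schwarz inequality, $E_j=\mathbb Ee_j$ satisfies
$$E_j^2\le4\Lambda\varepsilon\,(\varepsilon+E_{j-1}+E_j)\le\varepsilon'\max\{\varepsilon',E_{j-1},E_j\}.$$
Hence $E_j\le\max\{\varepsilon',\sqrt{\varepsilon'E_{j-1}}\}$. The first claim follows by induction if $\varepsilon'\le1$, and it is trivial otherwise.

At level $\Psi^*$, the conditional cost-sensitive regret of $h_{f_k,\theta}$ is $c(\Psi^*)|\eta-\theta|$ when $f_k$ and $\eta$ lie on different sides of $\theta$, and zero otherwise. It is therefore at most $2De_k$, and (2) gives the second claim. ∎

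The threshold can then be tuned once, on a validation sample, as in the proof of Theorem 3. By Lemma 1, the exponent $1-2^{-k}$ is therefore also optimal for estimating $\eta$ in $L_1$.

## 4 Proof of Lemma 1

We construct a random distribution in stages (Proposition 7). We then show that the validation sample says almost nothing about future stages (Proposition 8), and that the learner can usually answer round $j$ from stage $j$ alone (Proposition 9). Finally, we choose the parameters so that the constants do not deteriorate with $k$ (Proposition 10).

**Constants.** Choose $v_0<\bar v$ in $V$ so close to $\bar v$ that $c_1,c_2>0$ on $[v_0,\bar v]$ and
$$u:=\frac{b_0(\bar v-v_0)\,c(v_0)}{c_1(v_0)\,c_2(v_0)}\le\min\{P,1-P\}.$$
Put $\alpha_0=\alpha(v_0)$ and $\kappa=\frac12\min\{\alpha_0,1-\alpha_0\}$. Let $c_{\min}$, $\alpha'_{\min}$ and $\alpha'_{\max}$ denote extreme values on $[v_0,\bar v]$. All three are positive. Set
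$$L=\max\Big\{\frac4u\Big(\frac{B_{\max}}{c_{\min}}+2\alpha'_{\max}\Big),\ \frac4\kappa,\ \frac4{\kappa\alpha'_{\min}},\ \frac1{\bar v-v_0}\Big\}\ge1 .$$
This number depends only on $\Psi$ and $P$.

**Plans.** There are stages $1,\dots,k+1$, one for each round and a last one that will never be disclosed. A *plan* declares each stage active or idle, with stage $k+1$ active. It gives each active stage a share $\pi_j\in(0,\frac12]$ and a width $w_j>0$. Define
$$s_j=\sum_{\text{active }i>j}\frac{Lw_i}{\pi_i}.$$
We require that the shares sum to at most $1$ and that $s_0\le1/L$. For active $j$, put
$$\mu_j=\frac{u\pi_j}2,\qquad u_{j-1}=u\Big(1-\sum_{\text{active }i<j}\pi_i\Big).$$
Note that $2\mu_j\le u_{j-1}$.

**Instances.** Let $N$ be a large integer. An instance consists of a coordinate $x_0$ and, for each active stage $j$, a block of coordinates $x_{j,1},\dots,x_{j,N}$. All coordinates are independent and take values in $\{-1,0,1\}$, with
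$$\Pr(x_0=0)=u,\qquad\Pr(x_0=1)=P-u\alpha_0,\qquad\Pr(x_{j,i}=1)=\Pr(x_{j,i}=-1)=\frac{\mu_j}{u_{j-1}} .$$
We identify this finite set of instances with a subset of $X$.

**Labels.** Each active stage has a secret $\omega_j=(\Delta_j,\tau_j)$. Here $\Delta_j$ is uniform on $[w_j,2w_j]$, $\tau_j$ is uniform on $\{1,\dots,N\}$, and all these variables are independent.

We define levels $v_j$, thresholds $\alpha_j=\alpha(v_j)$, unresolved regions $A_j$ and conditional probabilities $\eta_j$. We write $\Pr_j$ for the distribution with conditional probability $\eta_j$, and $\Gamma_j$ for its function (1).

Let $A_0=\{x_0=0\}$, and let $\eta_0$ equal $0$, $\alpha_0$, $1$ when $x_0=-1,0,1$, respectively. An idle stage changes nothing. At an active stage, set
$$v_j=v_{j-1}+\Delta_j,\qquad g_j=-\frac{\Gamma_{j-1}(v_j)}{c(v_j)},\qquad A_j=A_{j-1}\cap\{x_{j,\tau_j}=0\}.$$
Outside $A_{j-1}$, let $\eta_j=\eta_{j-1}$. On $A_{j-1}$, which has mass $u_{j-1}$, let
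$$\eta_j(x)=\begin{cases}\alpha_j+g_j/\mu_j&\text{if }x_{j,\tau_j}=1,\\[2pt] \alpha_j&\text{if }x_{j,\tau_j}=0,\\[2pt] \alpha_j-\big(g_j+u_{j-1}(\alpha_j-\alpha_{j-1})\big)/\mu_j&\text{if }x_{j,\tau_j}=-1.\end{cases} \tag{6}$$
The function $\eta_j$ depends only on the secrets and blocks up to stage $j$. The true conditional probability is $\eta=\eta_{k+1}$.

**Proposition 7.** *For every value of the secrets and every $j$:*

*(a) $\eta_j$ takes values in $[0,1]$ and has mean $P$, and the optimal value of $\Psi$ under $\Pr_j$ is $v_j$.*

*(b) Averaging $\eta$ over the blocks after stage $j$ gives $\eta_j$.*

*(c) $\eta=\eta_j$ outside $A_j$, and $\eta(x)\in[\alpha_j-s_j,\alpha_j+s_j]\subseteq[\kappa,1-\kappa]$ on $A_j$.*

*Proof.* The shares are at most $\frac12$, so $\sum_j\Delta_j\le2\sum_jw_j\le s_0/L\le\bar v-v_0$. All levels therefore lie in $[v_0,\bar v]$.

We prove (a) by induction. The function $\eta_0$ has mean $P$, and its labels are noisy only on $A_0$. Hence
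$$\Gamma_0(v_0)=b_0(\bar v-v_0)-u\,\frac{c_1(v_0)c_2(v_0)}{c(v_0)}=0 .$$

Now let $j$ be active. The optimal value under $\Pr_{j-1}$ is $v_{j-1}$, so $-B_{\max}\Delta_j\le\Gamma_{j-1}(v_j)\le0$. This gives $0\le g_j\le2w_jB_{\max}/c_{\min}$. Also $0<\alpha_j-\alpha_{j-1}\le2w_j\alpha'_{\max}$. Each of the three values in (6) thus differs from $\alpha_{j-1}$, the value of $\eta_{j-1}$ on $A_{j-1}$, by at most
$$\frac{g_j+2(\alpha_j-\alpha_{j-1})}{\mu_j}\le\frac{Lw_j}{\pi_j}. \tag{7}$$
Summing over stages gives $|\eta_j-\alpha_0|\le s_0-s_j\le\kappa$ on $A_0$. So $\eta_j$ takes values in $[0,1]$.

The first and third cases of (6) each have mass $\mu_j$. Averaging (6) over $x_{j,\tau_j}$ therefore gives $\alpha_{j-1}$. This preserves the mean $P$, and applied repeatedly it proves (b).

On $A_{j-1}$, the function $(\eta_{j-1}-\alpha_j)_+$ vanishes, while $(\eta_j-\alpha_j)_+$ has integral $g_j$. By (1),
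$$\Gamma_j(v_j)=\Gamma_{j-1}(v_j)+c(v_j)g_j=0,$$
which completes (a).

For (c), the stages after $j$ change values only on $A_j$, and by (7) they change them by at most $s_j$ in total. The inclusion follows from $|\alpha_j-\alpha_0|\le s_0-s_j$ and $s_0\le\kappa$. ∎

Let $n$ be the sample size of the procedure, and put $\xi=2^{n+2}\sqrt{(k+1)/N}$.

**Proposition 8.** *Fix $0\le j\le k$, all the $\Delta_i$, and the $\tau_i$ with $i\le j$. Draw the remaining $\tau_i$ at random, and then draw at most $n+2$ i.i.d. examples from $\Pr_{k+1}$. The law of these examples is within $\ell_1$ distance $\xi$ of the law of an i.i.d. sample of the same size from $\Pr_j$.*

*Proof.* Fix a sequence of labels $(y^{(r)})_r$. For each instance $x^{(r)}$, condition on its coordinate $x_0$ and on its blocks up to stage $j$. For a tuple $\tau$ of the remaining positions, let
$$Z_\tau=\prod_r{\Pr}_{k+1}\big(y^{(r)}\mid x^{(r)}\big)\in[0,1].$$
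This is a function of the later blocks. By Proposition 7(b), its mean is $\prod_r\Pr_j(y^{(r)}\mid x^{(r)})$.

If $\tau$ and $\tau'$ differ in every block, then $Z_\tau$ and $Z_{\tau'}$ depend on disjoint coordinates and are independent. The other pairs form a fraction at most $(k+1)/N$ of all pairs. So the average of $Z_\tau$ over $\tau$ has variance at most $(k+1)/N$, and its mean absolute deviation is at most $\sqrt{(k+1)/N}$. Average over the conditioned coordinates, and sum over the at most $2^{n+2}$ label sequences. ∎

The **lazy answer** to a loss in round $j$ chooses, at each $x$, a prediction whose conditional risk at $\eta_j(x)$ is within $\varepsilon_j/4$ of $H(x,\eta_j(x))$. Outside our finite set of instances it takes a fixed value. It depends only on the loss and the secrets up to stage $j$. Define the second difference
$$J(\theta)=2\bar H(\theta)-\bar H(\theta-s_j)-\bar H(\theta+s_j),\qquad\text{where }\bar H(\theta)=\mathbb E_xH(x,\theta).$$
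We call the loss **harmless** in round $j$ if $J(\alpha_j)\le\varepsilon_j/2$.

**Proposition 9.** *Let $1\le j\le k$.*

*(a) The lazy answer to a harmless loss has regret at most $\varepsilon_j$ under the true distribution.*

*(b) If $Ls_j\le\varepsilon_j$, every loss is harmless.*

*(c) Suppose that stage $j$ is active, and fix a loss and the earlier secrets. The probability over $\Delta_j$ that the loss is not harmless is at most $Ls_j^2/(\varepsilon_jw_j)$.*

*Proof.* Write $s=s_j$.

(a) Let $f$ be the lazy answer, and put $r_x(\theta)=\mathrm{risk}_\ell(x,\theta,f(x))-H(x,\theta)$. Since $H(x,\cdot)$ is concave, the nonnegative function $r_x$ is convex. Outside $A_j$, we have $r_x(\eta(x))\le\varepsilon_j/4$. On $A_j$, Proposition 7(c) gives
$$\begin{aligned}r_x(\eta(x))&\le r_x(\alpha_j-s)+r_x(\alpha_j+s)\\&=2r_x(\alpha_j)+\big[2H(x,\alpha_j)-H(x,\alpha_j-s)-H(x,\alpha_j+s)\big].\end{aligned}$$
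Here $r_x(\alpha_j)\le\varepsilon_j/4$, and the bracket is nonnegative for every $x$. The regret is therefore at most $\varepsilon_j/2+J(\alpha_j)$.

(b) The function $\bar H$ is concave on $[0,1]$ with values in $[0,1]$, so it is $(1/\kappa)$-Lipschitz on $[\kappa,1-\kappa]$. Thus $J(\alpha_j)\le2s/\kappa\le Ls/2$.

(c) The threshold $\alpha_j$ ranges over an interval $[\theta_1,\theta_2]$ with density at most $1/(\alpha'_{\min}w_j)$. By Proposition 7(c), $[\theta_1-s,\theta_2+s]\subseteq[\kappa,1-\kappa]$. The integral of $J$ telescopes:
$$\begin{aligned}\int_{\theta_1}^{\theta_2}J(\theta)\,d\theta&=\int_0^s\big[\bar H(\theta_1+t)-\bar H(\theta_1+t-s)\big]dt+\int_0^s\big[\bar H(\theta_2+t-s)-\bar H(\theta_2+t)\big]dt\\&\le\frac{2s^2}\kappa .\end{aligned}$$
Since $J\ge0$, Markov's inequality gives
$$\Pr\big(J(\alpha_j)>\varepsilon_j/2\big)\le\frac{4s^2}{\kappa\alpha'_{\min}\varepsilon_jw_j}\le\frac{Ls^2}{\varepsilon_jw_j}.\qquad∎$$

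It remains to choose the plan. Spending a fixed fraction of the unresolved region at every stage would lose a factor exponential in $k$. We instead let the shares grow geometrically with time. An early stage can afford a small share, because every later active stage takes a square root of the factor lost.

**Proposition 10.** *Let $\delta_j$ be given by (3). There is a plan with $w_{k+1}=\delta_k/(256L^3)$ in which the shares of stages $1,\dots,k$ sum to at most $\frac12$, and each stage $j\le k$ is either*

- *idle, with $Ls_j\le\varepsilon_j$, or*
- *active, with $w_j=Lq_js_j^2/(\varepsilon_j\pi_j)$.*

*Proof.* Set $\pi_{k+1}=\frac12$, and process the stages in the order $j=k,\dots,1$. When stage $j$ is reached, $s_j$ is already determined. Let $p_j$ be the smallest share among the stages after $j$. If $Ls_j\le\varepsilon_j$, make stage $j$ idle. Otherwise make it active, with $\pi_j=p_j/2$ and the stated width. The shares assigned in this way are $\frac14,\frac18,\dots$, so they sum to at most $\frac12$.

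We show by backward induction that
$$s_j\le\frac{p_j^2\,\delta_j}{32L^2}. \tag{8}$$
For $j=k$, this holds with equality, since $s_k=2Lw_{k+1}$. An idle stage preserves it, since $\delta_{j-1}\ge\delta_j$.

At an active stage, (8) gives $\varepsilon_j<Ls_j\le\delta_j$. Then (3) forces $\delta_j\le\sqrt{\varepsilon_j\delta_{j-1}/q_j}$, that is, $q_j\delta_j^2/\varepsilon_j\le\delta_{j-1}$. Moreover, $w_j\ge Ls_j^2/\varepsilon_j\ge s_j$. Using $p_j=2\pi_j$, we obtain
$$s_{j-1}=s_j+\frac{Lw_j}{\pi_j}\le\frac{2L^2q_js_j^2}{\varepsilon_j\pi_j^2}\le\frac{2L^2}{\pi_j^2}\Big(\frac{\pi_j^2}{8L^2}\Big)^2\delta_{j-1}=\frac{\pi_j^2\,\delta_{j-1}}{32L^2}.$$
Since $p_{j-1}=\pi_j$, this is (8) for $j-1$. At $j=0$, (8) gives $s_0\le1/L$, as a plan requires. ∎

*Proof of Lemma 1.* Use the plan of Proposition 10. For each value of the secrets, define a learner that returns the lazy answer to every harmless loss, and some function with regret at most $\varepsilon_j$ to every other loss. By Proposition 9(a), this is a valid learner.

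We compare the real run with the *lazy run*, in which the procedure receives the lazy answer to every loss. Let $G$ be the event that all losses submitted in the lazy run are harmless. On $G$, the two runs coincide.

We first bound the probability of $G$. In an idle round, every loss is harmless by Proposition 9(b). For an active round $j$, condition on the internal randomness and on the secrets before stage $j$. The losses submitted in round $j$ of the lazy run are then functions of the sample alone. By Proposition 8 for $j-1$, the joint law of $\Delta_j$ and the sample is within $\xi$ of a product law in which $\Delta_j$ is uniform. By Proposition 9(c) and a union bound, some loss in this round fails to be harmless with probability at most
$$\frac{Lq_js_j^2}{\varepsilon_jw_j}+\xi=\pi_j+\xi .$$
Hence $\Pr(G)\ge\frac12-k\xi$.

Next, let $\widetilde h$ be the output of the lazy run. Condition on the internal randomness and on the secrets up to stage $k$, so that $\widetilde h$ is a function of the sample. Let $\mathrm{FP}_k$ and $\mathrm{FN}_k$ denote error probabilities under $\Pr_k$, and put
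$$\varphi(x,y)=\mathbf 1\{\widetilde h(x)=1,\ y=-1\}-\mathrm{FP}_k(\widetilde h).$$
Append two further examples to the sample, and consider the product of the values of $\varphi$ on them. This product lies in $[-1,1]$. Its mean is zero if all $n+2$ examples come from $\Pr_k$. If they come from the true distribution, its mean is $\mathbb E(\mathrm{FP}(\widetilde h)-\mathrm{FP}_k(\widetilde h))^2$. By Proposition 8, the latter quantity is at most $\xi$, and the same holds for $\mathrm{FN}$.

By Proposition 7(a), $\Psi(\mathrm{FP}_k(\widetilde h),\mathrm{FN}_k(\widetilde h))\le v_k$. Since $\Psi$ is $K$-Lipschitz,
$$\mathbb E\big(\Psi(\widetilde h)-v_k\big)_+\le2K\sqrt\xi .$$

The true optimum is $\Psi^*=v_{k+1}\ge v_k+w_{k+1}$, and the regret of the real run is nonnegative outside $G$. Averaging over the secrets as well, we get
$$\mathbb E\,\mathrm{Reg}_\Psi(\widehat h)\ge w_{k+1}\Big(\frac12-k\xi\Big)-2K\sqrt\xi .$$
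Neither $n$ nor the plan depends on $N$. For large $N$, the right-hand side is therefore at least $w_{k+1}/4$. Some value of the secrets does at least as badly as this average, which proves the lemma with $C_\Psi=1024L^3$. ∎

The marginal distribution of $x$ does not depend on the secrets, so the lemma remains true if the procedure knows this marginal.

The proof also shows why retraining with the standard losses cannot help. Suppose that all accuracies equal $\varepsilon$, and that every submitted loss satisfies $|\partial^2H/\partial\theta^2|\le M$ on $[\kappa,1-\kappa]$. Then $J(\alpha_j)\le Ms_j^2$. Make stages $1,\dots,k$ idle, and take $\pi_{k+1}=\frac12$ and $s_k=\min\{1/L,\sqrt{\varepsilon/(2M)}\}$. Every loss is then harmless, so the regret is $\Omega(\sqrt\varepsilon)$ for any number of trainings. This covers the logistic, squared and exponential losses with arbitrary instance weights in $[0,1]$.

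## 5 Multilabel classification

Now each instance has labels $\boldsymbol y\in\{-1,1\}^m$ with known priors, and a classifier is a vector $\boldsymbol h=(h_1,\dots,h_m)$. A training may use any joint loss $\ell(x,\boldsymbol y,f)\ge0$ whose conditional Bayes risk is at most $1$ for every distribution of $\boldsymbol y$. Procedures and the minimax regret are defined as before.

We use two reductions.

- **Flattening** turns a multilabel problem into the binary problem with examples $((x,i),y_i)$, where $i$ is uniform. Averaging a binary loss over $i$ gives an admissible joint loss with the same regret.
- **Copying** turns a binary problem into the multilabel problem with $\boldsymbol y=(y,\dots,y)$. A multilabel procedure then yields a binary procedure with the same schedule, which outputs $h_i$ for a uniformly random $i$.

### 5.1 Macro-averaging

The macro-averaged metric is $\frac1m\sum_i\Psi(h_i)$, where each term is evaluated on its own label. We assume that the metric has a moving threshold at each label's prior, and we let $K$ be the largest of the corresponding constants.

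**Theorem 11.** *With $k$ joint trainings of accuracy $\varepsilon\le1$, the minimax macro-averaged regret is at most*
$$2K\big(12\,\varepsilon\ln(1+1/\varepsilon)\big)^{1-2^{-k}}.$$
*If all priors equal $P$, it is at least $\varepsilon^{1-2^{-k}}/C_\Psi$.*

*Proof.* Theorem 6, applied to the flattened problem, bounds the average over the labels of the $L_1$ errors. As in the last step of its proof, each label has a threshold at which its regret is at most $2K$ times its own $L_1$ error. Tuning the $m$ thresholds on a large validation sample adds an arbitrarily small amount.

For the lower bound, the regret of the binary procedure obtained by copying, averaged over $i$, equals the macro-averaged regret. Apply Lemma 1. ∎

### 5.2 Micro-averaging

The micro-averaged metric applies $\Psi$, with $P$ equal to the average prior, to the error probabilities averaged over the labels. We again assume a moving threshold. In this case no logarithm is lost.

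**Theorem 12.** *For every schedule, the minimax micro-averaged regret is at most $10\,\delta_k(\mathbf q,K\boldsymbol\varepsilon)$. If all priors equal $P$, it is at least $\gamma\,\delta_k(\mathbf q,\boldsymbol\varepsilon)/(B_{\max}C_\Psi)$.*

*Proof.* The micro-averaged metric is the binary metric of the flattened problem, so Theorem 3 gives the upper bound.

After copying, the micro-averaged metric equals $\sum_iB(h_i)\Psi(h_i)/\sum_iB(h_i)$. Its optimal value is therefore $\Psi^*$, and its regret is
$$\frac{\sum_iB(h_i)\,\mathrm{Reg}_\Psi(h_i)}{\sum_iB(h_i)}\ge\frac\gamma{B_{\max}}\cdot\frac1m\sum_i\mathrm{Reg}_\Psi(h_i).$$
Apply Lemma 1. ∎

## 6 Summary

We determined, up to constants independent of the schedule, how much regret in a linear-fractional metric with a moving threshold must remain after any schedule of surrogate minimizations. The square root in the bound of Kotłowski and Dembczyński is optimal among all methods that train once. Each further training halves the gap between the exponent and $1$, and no choice of losses or post-processing does better. The same rates hold for micro-averaging. They hold up to a logarithmic factor for macro-averaging, and for a single function that serves all metrics. We leave open whether that factor can be removed uniformly in the number of rounds.
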